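# Classification from Similar Tuples and Unlabeled Data: How Large Must the Tuples Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SU model of Bao, Niu and Sugiyama (2018), two examples are drawn independently and kept only if they share a class. We ask how large such tuples must be to determine $K$ classes when neither the class-priors nor the acceptance rates are known. For ordinary grouped samples, the sharp answer is $2K-1$. We prove that under accept/reject sampling, tuples of size at most $K+1$ always suffice. The threshold is exactly $K$ for class-conditional distributions that do not all lie on a line. For arbitrary distinct distributions and almost all class-priors, size $10\sqrt K$ suffices, and this order is optimal. We also obtain a multi-class learner with a parametric convergence rate that remains valid when the priors are equal.

## 1 Introduction

People who will not disclose an opinion may still say that they agree with someone else. Bao et al. (2018) turned this observation into *SU classification*, which trains a binary classifier from similar (S) pairs and unlabeled (U) points. Later work added dissimilar pairs (Shimada et al., 2021) and used both kinds of pairs to handle balanced classes (Bao et al., 2022).

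The theory of mixture models studies similar data under the name *grouped samples*. There, one draws a class and then several examples from that class. Groups of size $2K-1$ identify any mixture of $K$ distinct distributions. Size $2K-2$ does not, even if $K$ is known (Teicher, 1963; Rabani et al., 2014; Vandermeulen & Scott, 2019). Smaller groups suffice under linear independence assumptions (Allman et al., 2009). In particular, size $\lceil(2K-1)/(s-1)\rceil$ suffices if every $s$ components are linearly independent (Vandermeulen & Saitenmacher, 2022).

These results would seem to require triples for two classes. SU data escape this bound because of how they are sampled. Rejection gives a class of prior $\pi_j$ a weight proportional to $\pi_j^2$, so the unlabeled distribution is not a marginal of the pair distribution. In a tuple of size $k$, the weight is proportional to $\pi_j^k$. We ask *how much this reweighting reduces the tuple size needed for $K$ classes*. Size matters here because the acceptance rate decays exponentially with it.

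**Table 1.** Largest tuple size needed, in the worst case over the class-conditional distributions. All smaller sizes are also observed.

| Models | Grouped samples | Similar tuples (this paper) |
|---|---|---|
| All | $2K-1$ | $K$ or $K+1$ |
| Not collinear | at least $2K-3$ | exactly $K$ |
| Almost all priors | $2K-1$ | between $2\sqrt K-1$ and $10\sqrt K$ |

We make three contributions.

1. We prove the upper bounds in the last column of Table 1 (Section 3). They require no separability, irreducibility or linear independence.
2. We give a multi-class method that estimates the priors and converges at the rate $n^{-1/2}$ (Section 4).
3. We prove the lower bounds in Table 1, and show that size $K+1$ is necessary when $K=3$ (Section 5).

If the acceptance rates are known, size $K$ suffices by Newton's identities. That problem is a real version of the two-dimensional Prouhet–Tarry–Escott problem, where polygons provide extremal examples (Alpers & Tijdeman, 2007). Our difficulty is that each tuple size carries its own unknown normalizing constant. Variation in mixture weights has also been used for partial identification in econometrics (Henry et al., 2014).

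## 2 Classification from Similar Tuples and Unlabeled Data

This section defines the data and reduces classification to the estimation of finitely many numbers.

### 2.1 Preliminaries

The number of classes $K\ge2$ is known throughout. A *model* consists of priors $\pi_1,\dots,\pi_K>0$ summing to one and distinct probability measures $P_1,\dots,P_K$ on a measurable space $\mathcal X$. It is *collinear* if the $P_j$ span a two-dimensional vector space, that is, if all of them are mixtures of two of them. For a loss $\ell$ with values in $[0,1]$, the risk of a classifier $f$ is

$$R(f)=\sum_j\pi_j\,\mathbb E_{P_j}[\ell(f(X),j)].$$

We write $\mathcal P_k$ for the real polynomials in $t$ of degree at most $k$.

### 2.2 Similar Tuples and Unlabeled Data

Draw $k$ labeled examples independently, condition on their labels being equal, and erase the labels. The result has law

$$S_k=\frac1{Z_k}\sum_{j=1}^K\pi_j^kP_j^{\otimes k},\qquad Z_k=\sum_{j=1}^K\pi_j^k. \tag{1}$$

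Thus $S_1$ and $S_2$ are the U and S distributions of Bao et al. (2018). The acceptance rates $Z_k$ are not observed.

**Definition 1.** A model is *identified at size $L$* if every model with the same $S_1,\dots,S_L$ equals it up to a permutation of the classes.

A *probe* is a measurable $h:\mathcal X\to[-1,1]$ whose means $t_j=\mathbb E_{P_j}[h]$ are distinct. Any finite family of distinct distributions has a probe, since finitely many proper subspaces cannot cover the bounded measurable functions. For $F(t)=\sum_sa_st^s\in\mathcal P_k$, put $F^h(x_1,\dots,x_k)=\sum_sa_sh(x_1)\cdots h(x_s)$. Then

$$\mathbb E_{S_k}[F^h]=\frac1{Z_k}\sum_j\pi_j^kF(t_j). \tag{2}$$

### 2.3 Risk Expression with Similar Tuples

Let $\theta=(\pi_j,t_j)_{j\le K}$, and let $F_j\in\mathcal P_{K-1}$ satisfy $F_j(t_i)=\delta_{ij}$.

**Lemma 1.** *With $W_j^\theta=Z_K\pi_j^{1-K}F_j^h(X_2,\dots,X_K)$,*

$$R(f)=\mathbb E_{S_K}\Big[\sum_jW_j^\theta\,\ell(f(X_1),j)\Big]. \tag{3}$$

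Indeed, given class $i$, the variable $F_j^h(X_2,\dots,X_K)$ is independent of $X_1$ and has mean $\delta_{ij}$. Using some views to supervise another is a standard device (Blum & Mitchell, 1998; Steinhardt & Liang, 2016). What remains is to determine $\theta$.

## 3 Relation between Class-Priors and Tuple Size

We begin with two classes, then treat arbitrary priors and almost all priors.

### 3.1 Two Classes

Let $K=2$, $t_1<t_2$ and $\nu=\pi_1\pi_2(t_2-t_1)/Z_2>0$. Eq. (2) gives

$$\operatorname{Cov}_{S_2}\big(h(X_1),h(X_2)\big)=\nu^2,\qquad \mathbb E_{S_2}[h(X_1)]-\mathbb E_{S_1}[h]=(\pi_2-\pi_1)\nu. \tag{4}$$

These two numbers determine the priors and $t_2-t_1$. Together with $\mathbb E_{S_1}[h]$, they determine $\theta$, including when $\pi_1=\pi_2$.

Eq. (4) uses the dependence within a pair. Lemma 1 of Bao et al. (2018) gives the correct marginal of a pair, but its independence assertion does not hold. Hirose et al. (2026) use conditional independence in a related way to estimate binary mixture proportions.

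### 3.2 Arbitrary Class-Priors

**Theorem 1.**

*(a) Every model is identified at size $K+1$.*

*(b) If $K=2$, or if the model is not collinear, it is identified at size $K$.*

Appendix A contains the proof. The $K$ points $(t_j,\pi_j)$ always lie on a curve $wB(t)=A(t)$, with $A$ and $B$ of degree about $K/2$. Lying on this curve is the equality case of a Cauchy–Schwarz inequality between three consecutive tuple sizes. This forces any competing model, after rescaling, onto the same curve. The curve then ties the unknown normalizing constants together, and interpolation along it recovers the points.

### 3.3 Almost All Class-Priors

The example in Section 5 that requires size $K$ has equal priors, so rejection does not reweight its classes. For typical priors, much shorter tuples suffice.

**Theorem 2.** *Fix any distinct $P_1,\dots,P_K$. For all priors outside a Lebesgue-null subset of the simplex, the model is identified at size $\lfloor10\sqrt K\rfloor$.*

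Appendix B contains the proof. Only the true priors are assumed generic; the true distributions and the competing model are arbitrary. With the constant 10, which we have not optimized, the bound improves on $K+1$ for $K\ge98$.

### 3.4 Class-Prior Estimation from Similar Tuples

Fix a probe and number the classes by increasing $t_j$. For $\tau>0$, let $\Theta_\tau$ be the compact set of parameters with $\sum_j\pi_j=1$, $\pi_j\ge\tau$, $t_j\in[-1,1]$ and $t_{j+1}-t_j\ge\tau$. Define

$$\Phi(\theta)=\Big(Z_k^{-1}\sum_j\pi_j^kt_j^s\Big)_{1\le s\le k\le K+1}.$$

**Algorithm 1.** The input is $n$ independent tuples of each size $1,\dots,K+1$.

1. Estimate $\Phi(\theta)$ by the empirical version $\hat\Phi$ of Eq. (2).
2. Choose $\hat\theta\in\Theta_\tau$ minimizing $\|\Phi(\hat\theta)-\hat\Phi\|$.
3. Return $\hat f\in\mathcal F$ minimizing the empirical version of Eq. (3), with weights $W_j^{\hat\theta}$.

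## 4 Estimation Error Bound

For a function class $\mathcal G$, let $\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}n^{-1}\sum_i\varepsilon_ig(X_i)$, where the $X_i$ are i.i.d. and the $\varepsilon_i$ are independent uniform signs. Assume that each class $\{\ell(f(\cdot),j):f\in\mathcal F\}$ satisfies $\mathfrak R_n\le C_{\mathcal F}/\sqrt n$ under every distribution.

**Theorem 3.** *If $\theta\in\Theta_\tau$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat f)-\inf_{f\in\mathcal F}R(f)\le C_{K,\tau}\,\frac{C_{\mathcal F}+\sqrt{\log(2/\delta)}}{\sqrt n},$$

*where $C_{K,\tau}$ depends only on $K$ and $\tau$.*

Appendix C contains the proof. Its main step shows that the derivative of $\Phi$ is injective everywhere, so ties among the priors do not slow convergence. The binary bound of Bao et al. (2018) assumes known priors and contains the factor $|\pi_1-\pi_2|^{-1}$. Ours instead requires a probe and a lower bound $\tau$. Its constant comes from compactness and is not explicit.

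## 5 Lower Bounds

**Theorem 4.**

*(a) For every $K$, there are models with uniform priors that share $S_1,\dots,S_{K-1}$ but have different Bayes partitions. They are not collinear when $K\ge3$.*

*(b) Some model with $K=3$ is not identified at size $3$.*

*(c) On $\mathcal X=\{0,1\}$, almost no model is identified at a size $L\le2\sqrt K-1$.*

Appendix D contains the proof and justifies the grouped-sample column of Table 1.

## 6 Conclusion

Accept/reject sampling roughly halves the tuple size needed to identify $K$ arbitrary classes. For almost all priors, it reduces the size from linear in $K$ to order $\sqrt K$. Neither gain requires the acceptance rates.

Over all models, the threshold is $2$ for two classes and $4$ for three. We have not determined whether collinear models with $K\ge4$ need size $K$ or $K+1$. The sharp constant in Theorem 2 and an efficient implementation of the moment fit also remain open.

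## A Proof of Theorem 1

### A.1 A Curve through the Classes

A *configuration* is a set of $K$ points $q_j=(t_j,w_j)$ with distinct *nodes* $t_j$ and positive *weights* $w_j$. For a polynomial $\Psi(t,w)$, write $\mu[\Psi]=\sum_j\Psi(q_j)$. Let $\mathcal V_k=w^k\mathcal P_k$.

Two configurations *match at $k$* if $\mu'=c_k\mu$ on $\mathcal V_k$ for some $c_k>0$. By Eq. (2), models with the same $S_k$ give configurations $(t_j,\pi_j)$ and $(t_j',\pi_j')$ that match at $k$. Multiplying all $w_j'$ by $\lambda>0$ multiplies $c_k$ by $\lambda^k$. We call this *rescaling*.

Define the degree of $wB(t)-A(t)$ as $\max(\deg B,\deg A+1)$. The polynomials of this form with degree at most $s$ make up a space $\mathcal W_s$ of dimension $2s+1$. A *relation* is a nonzero polynomial of this form that vanishes at every $q_j$.

Put $r=\lceil K/2\rceil$. Since $2r+1>K$, a relation exists in $\mathcal W_r$. Choose one of least degree $e$ and write

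$$\psi=wB-A=G\phi,\qquad \phi=wB_0-A_0,$$

where $G$ is monic and $A_0,B_0$ are coprime. Set

$$d=\deg\phi,\qquad J=\{j:\phi(q_j)\ne0\},\qquad g=|J|,\qquad m=2e-2\le K-1.$$

The points indexed by $J$ are the unattainable points of classical rational interpolation.

**Lemma 2.**

*(i) $A$ does not vanish at all nodes, $d\ge1$, $G=\prod_{j\in J}(t-t_j)$ and $e=d+g$. For $j\notin J$, we have $B_0(t_j)\ne0$, and $q_j$ lies on the curve $w=A_0/B_0$.*

*(ii) If $d=1$, there is a nonconstant fractional linear function $z(t)$, finite at these nodes, such that $1,z,\dots,z^{K+1}$ are restrictions to the curve of elements of $\mathcal V_{K+1}$.*

*(iii) If $d\ge2$, the restrictions of $\sum_{k=m}^{K+1}\mathcal V_k$ to the curve include $\kappa\,\mathcal P_{2(K-g)}$, where $\kappa(t)$ is a rational function that is finite and nonzero at these nodes.*

*Proof.* (i) If $A$ vanished at all nodes, so would $B$. Both have degree less than $K$, so $\psi$ would be zero. In particular $A\ne0$, which gives $d\ge1$.

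The polynomial $G$ vanishes at $t_j$ for $j\in J$. Also, $\phi\prod_{j\in J}(t-t_j)$ is a relation. Minimality gives the formula for $G$. For $j\notin J$, $B_0(t_j)=0$ would force $A_0(t_j)=0$, contrary to coprimality.

(ii) Here $A_0$ is a nonzero constant. Choose $B_1\in\mathcal P_1$ linearly independent of $B_0$ and let $z=B_1/B_0$. On the curve,

$$w^{K+1}B_1^sB_0^{K+1-s}=A_0^{K+1}z^s.$$

(iii) For $i\ge1$ we claim that

$$B_0\,\mathcal P_{m+(i-1)d}+A_0^i\,\mathcal P_{m+i}=\mathcal P_{m+id}. \tag{5}$$

The left side is contained in the right. By coprimality, the kernel of the corresponding linear map consists of the pairs $(A_0^iH,-B_0H)$. Since $\deg B_0=d$ or $\deg A_0=d-1$, the degree constraints say exactly that $\deg H\le m+i-d$. The image therefore has dimension

$$(m+(i-1)d+1)+(m+i+1)-(m+i-d+1)=m+id+1,$$

which proves (5).

Put $v=K+1-m\ge2$. Induction using (5) gives

$$\sum_{i=0}^vA_0^iB_0^{v-i}\mathcal P_{m+i}=\mathcal P_{m+vd}.$$

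The restrictions in question are thus $\kappa\mathcal P_{m+vd}$, with $\kappa=(A_0/B_0)^mB_0^{-v}$. Finally, $(v-2)(d-2)\ge0$ implies

$$m+vd\ge m+2v+2d-4=2(K-g).\qquad\square$$

### A.2 Uniqueness of Configurations

**Lemma 3.** *Let $K\ge3$. Two configurations that match at $k=2,\dots,K+1$ coincide after rescaling.*

*Proof.* **Step 1: the relations agree.** Note that $2\le2r-2$ and $2r\le K+1$. Rescale so that $c_{2r}=c_{2r-2}$. On $\mathcal W_r$, define the nonnegative quadratic form

$$Q(wB-A)=\mu[w^{2r-2}(wB-A)^2]=\mu[w^{2r}B^2]-2\mu[w^{2r-1}AB]+\mu[w^{2r-2}A^2].$$

Define $Q'$ likewise. At a least-degree relation of the first configuration, the three values of $\mu$ on the right equal a common number $\alpha>0$. There,

$$0\le Q'=2\alpha(c_{2r}-c_{2r-1}).$$

Exchanging the configurations gives $c_{2r}^{-1}\ge c_{2r-1}^{-1}$. Hence $c_{2r}=c_{2r-1}$ and $Q'=c_{2r}Q$.

The zeros of these forms are the relations, together with $0$. So the two configurations have the same relations in $\mathcal W_r$, and Lemma 2 applies to both with the same $\psi$, $\phi$ and $G$. We number the points so that $J'=J$ and $t_j'=t_j$ for $j\in J$.

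**Step 2: the constants agree.** Put $c=c_{K+1}$ and $\sigma=\mu'-c\mu$. Suppose $e\ge2$, so that $m\ge2$. For $m<k\le K+1$, the polynomials $w^kAB\in\mathcal V_k$ and $w^{k-1}A^2\in\mathcal V_{k-1}$ agree at every point of both configurations. Since $\mu[w^{k-1}A^2]>0$, we get $c_k=c_{k-1}$. Thus $\sigma$ annihilates $\sum_{k=m}^{K+1}\mathcal V_k$.

**Step 3: the points off the curve agree.** Suppose $j\in J$, which implies $e\ge2$. Let $G_j=G/(t-t_j)$. The polynomial $G_j\phi$ vanishes at all points of both configurations except $q_j$ and $q_j'$. For $k\in\{K,K+1\}$, we have $w^{k-1}G_j\phi\in\mathcal V_k+\mathcal V_{k-1}$, so Step 2 gives

$$(w_j')^{k-1}\phi(q_j')=c\,w_j^{k-1}\phi(q_j)\ne0.$$

Dividing the two equations gives $w_j'=w_j$, and then $c=1$. These points cancel in $\sigma$. Whether or not $J$ is empty, $\sigma$ is therefore supported on at most $2(K-g)$ points of the curve.

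**Step 4: the points on the curve agree.** A point of the curve is determined by its node. If $d\ge2$, Step 2, Lemma 2(iii) and Lagrange interpolation give $\sigma=0$, so the configurations coincide.

If $d=1$, then $\sigma$ annihilates $\mathcal V_{K+1}$ by definition, and Lemma 2(ii) gives

$$\sum_{j\notin J}z(t_j')^s=c\sum_{j\notin J}z(t_j)^s\qquad(0\le s\le K+1).$$

Taking $s=0$ gives $c=1$. By Newton's identities, the two sets of values of $z$ are equal. Since $z$ is injective, so are the points. $\square$

Now take two models with the same observed laws. Choose a probe that separates all distinct measures occurring in either model, so that equal nodes imply equal measures. For $K=2$, Eq. (4) proves both parts of the theorem. For $K\ge3$, Lemma 3 gives equal nodes and proportional priors. Both sets of priors sum to one, so they are equal. This proves (a).

### A.3 Models That Are Not Collinear

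We use the following fact (Eisenbud et al., 1996, Proposition 1). If polynomials of total degree at most $K$ fail to interpolate arbitrary values on a set of at most $2K+1$ points in the plane, then $K+2$ of those points lie on a line. Splitting off this line follows an idea from low-rank polynomial decomposition (Ballico & Bernardi, 2012).

Add a second bounded function to the probe chosen above, so that the mean vectors $\mathbf t_j\in\mathbb R^2$ of the true model do not lie on a line. This is possible because the $P_j$ span at least three dimensions. As in Eq. (2), for $k\le K$ the signed measure

$$\sigma_k=\sum_j(\pi_j')^k\delta_{\mathbf t_j'}-c_k\sum_j\pi_j^k\delta_{\mathbf t_j}$$

annihilates polynomials of total degree at most $k$.

If $\sigma_K=0$, the nodes agree. Products of $K-1$ affine functions isolate each node, so $\sigma_{K-1}=0$ as well. Then $\pi_j'/\pi_j=c_K/c_{K-1}$ for all $j$, and the models are equal.

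Otherwise, at least $K+2$ of the at most $2K$ distinct nodes lie on a line $\{\lambda=0\}$, where $\lambda$ is affine. At most $K-2$ nodes lie off it. Each of these is isolated by $\lambda$ times at most $K-3$ affine factors. Hence $\sigma_K$ and $\sigma_{K-1}$ have no mass off the line. The nodes off the line are therefore common to both models, and their weights have the ratio $c_K/c_{K-1}$. Rescale to make this ratio one.

At least one node lies off the line, so testing against $\lambda^2$ gives $c_k=1$ for $2\le k\le K$. Delete the nodes off the line. Each model retains $K'$ nodes, where $K'\le K-1$ and $2K'\ge K+2\ge5$. Their first coordinates and weights form configurations that match at $2,\dots,K'+1$. By Lemma 3 they agree up to rescaling, and $c_2=1$ forces the factor to be one. All nodes thus agree and the priors are proportional, which proves (b). $\square$

## B Proof of Theorem 2

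For $K\le97$ we have $K+1\le10\sqrt K$, so Theorem 1 applies. Assume $K\ge98$ and set

$$b=\lceil2\sqrt K\rceil,\qquad N=\lfloor K/b\rfloor+1,\qquad M=5(N-1),\qquad k_0=M+2b-2.$$

We use only the sizes in $\Lambda=\{k_0,\dots,k_0+M-1\}$. These choices satisfy

$$N\ge2,\qquad K<Nb\le K+b,\qquad M+b<\tfrac92\sqrt K+1\le K/2,\qquad\max\Lambda<9\sqrt K.$$

Fix a probe for the true distributions, so that the nodes $t_j$ are fixed and the weights $w\in(0,\infty)^K$ vary. A *rival* is any list of $K$ points in $\mathbb R\times(0,\infty)$, with repetitions allowed.

Call $c\in(0,\infty)^\Lambda$ *bad* if it is not a geometric progression on any $2N$ consecutive indices. Let $Y$ be the set of pairs $(w,c)$ such that $c$ is bad and some rival satisfies $\mu'=c_k\mu$ on $\mathcal V_k$ for all $k\in\Lambda$. By the Tarski–Seidenberg theorem, $Y$ is semialgebraic.

We use three standard facts about semialgebraic dimension (van den Dries, 1998, Chapter 4):

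- A set of dimension at least $s$ has a projection onto some $s$ coordinates with nonempty interior.
- The dimension of a family is at most that of its base plus the largest dimension of a fiber.
- Semialgebraic maps do not increase dimension, and injective ones preserve it.

### B.1 Bad Constants Are Rare

**Lemma 4.** *Every fiber $Y_c=\{w:(w,c)\in Y\}$ has dimension less than $K-M$.*

*Proof.* Suppose this fails for a bad $c$. Then there is a set $T$ of $M$ indices such that the projection of $Y_c$ onto $(w_a)_{a\notin T}$ has nonempty interior. Put $G(t)=\prod_{a\in T}(t-t_a)$.

Consider any matrix with rows $(i,s)$ and columns $(i',s')$, where $0\le s,s'<b$, whose entries are

$$c_k\sum_{a\notin T}G(t_a)\,w_a^k\,t_a^{s+s'},\qquad k=k_1+i+i'. \tag{6}$$

Here $k_1$ and the ranges of $i,i'$ are chosen so that $k$ stays in $\Lambda$. Since $\deg(Gt^{s+s'})\le k_0$, for $w\in Y_c$ the entry equals $\mu'[w^kGt^{s+s'}]$. The matrix is then a sum of $K$ matrices of rank at most one. Its minors of order $K+1$ are polynomials in $(w_a)_{a\notin T}$ that vanish on an open set. Hence its rank is at most $K$ for *all* real $(w_a)_{a\notin T}$.

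Since $\lceil N/2\rceil b\le K/2+b\le K-M$, we can choose $\lceil N/2\rceil$ disjoint groups of $b$ indices outside $T$. Set $w_a=z_u$ on group $u$, and $w_a=0$ elsewhere. The $(i,i')$ block of (6) becomes

$$c_k\sum_uz_u^kH_u,\qquad H_u=\Big(\sum_{a\in\text{group }u}G(t_a)t_a^{s+s'}\Big)_{s,s'}. \tag{7}$$

Each $H_u$ is invertible, being a product of two Vandermonde matrices and an invertible diagonal matrix.

First take $z_1=1$ and all other $z_u=0$, with $k_1=k_0$, $0\le i<N$ and $0\le i'\le M-N$. The matrix is $(c_{k_0+i+i'})\otimes H_1$. Since $Nb>K$, the rows of its first factor are dependent:

$$\sum_{i<N}\alpha_i\,c_{k_0+i+i'}=0\qquad(0\le i'\le M-N).$$

At least two $\alpha_i$ are nonzero, because $c$ is positive. Remove the zero coefficients at both ends. Then $c$ satisfies a linear recurrence on an interval $\Lambda'\subset\Lambda$ with at least $M-N+2=4N-3$ elements. Use this recurrence to extend $c|_{\Lambda'}$ to a two-sided sequence $\tilde c$. The minimal polynomial of $\tilde c$ under the shift has nonzero roots and degree $\rho\le N-1$. Since $c$ is bad and $4N-3\ge2N$, we have $\rho\ge2$.

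Now use $p=\lceil N/\rho\rceil\le\lceil N/2\rceil$ groups, and put $I=p\rho$. Then $N\le I\le2N-2$. Choose $z_1,\dots,z_p>0$ so that the minimal polynomials $\chi_u$ of the sequences $(\tilde c_kz_u^k)_k$ are pairwise coprime. Set the remaining $z_u$ to zero. Take $k_1=\min\Lambda'$ and $0\le i,i'<I$. These indices fit in $\Lambda'$, because $2I-1\le4N-5$.

We claim that this square matrix is nonsingular. Let $(x_0,\dots,x_{I-1})$, with $x_i\in\mathbb R^b$, lie in its kernel, and define

$$y_u(k)=H_u\sum_{i<I}\tilde c_{k+i}\,z_u^{k+i}x_i.$$

The sequence $y_u$ is annihilated by $\chi_u$. The sum $\sum_uy_u$ is annihilated by $\prod_u\chi_u$, which has degree $I$, and it vanishes at $I$ consecutive indices. So the sum is identically zero, and coprimality gives $y_u=0$ for every $u$.

Since $H_u$ is invertible, every coordinate of the polynomial $\sum_ix_iX^i$ is divisible by every $\chi_u$. Each coordinate has degree less than $I$, so all $x_i$ vanish. The matrix thus has rank $Ib\ge Nb>K$, a contradiction. $\square$

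It follows that $\dim Y<K$. The set of weights admitting a bad $c$ is therefore null.

### B.2 Recovering the Model

Let $\mathcal Q=\operatorname{span}\{w^it^s:0\le i<N,\ 0\le s<b\}$. For some $w$, evaluation at the $q_j$ maps $\mathcal Q$ onto $\mathbb R^K$. To see this, split the nodes into at most $N$ groups of at most $b$, give each group its own common weight, and interpolate in $w$ and then in $t$. Surjectivity therefore holds outside a proper algebraic set.

Both exceptional sets are invariant under scaling of $w$, so their union meets the simplex in a null set. Take $w=\pi$ outside it, and consider any model with the same $S_k$ for $k\in\Lambda$. It gives a rival whose constants are not bad. After rescaling, $\mu'=c\mu$ on $\mathcal V_k$ for a single $c>0$ and all $k$ in some interval $\{k_1,\dots,k_1+2N-1\}\subset\Lambda$.

We finish with the matrix-pencil form of Prony's method. Choose $\varphi_a\in\mathcal Q$ with $\varphi_a(q_j)=\delta_{aj}$, and put $U_{ja}=\varphi_a(q_j')$. For $\xi\in\{1,t,w\}$, testing against $w^{k_1}\xi\varphi_a\varphi_{a'}$ gives

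$$U^\top\operatorname{diag}\big((w_j')^{k_1}\xi(q_j')\big)U=c\operatorname{diag}\big(w_j^{k_1}\xi(q_j)\big).$$

The case $\xi=1$ shows that $U$ is invertible. Comparing it with the other two cases gives

$$\operatorname{diag}(\xi(q_j'))\,U=U\operatorname{diag}(\xi(q_j)).$$

So $U_{ja}\ne0$ implies $q_j'=q_a$, and all $K$ true points occur in the rival. After permuting and normalizing, $t'=t$ and $\pi'=\pi$. In particular, $Z_k'=Z_k$.

For a measurable set $O$ and $F\in\mathcal P_{k-1}$,

$$Z_k\,\mathbb E_{S_k}\big[\mathbf 1_O(X_1)F^h(X_2,\dots,X_k)\big]=\sum_jP_j(O)\,\pi_j^kF(t_j).$$

Combine these identities according to the expansion of $w^{k_1}\varphi_a$ in powers of $w$. This gives $\pi_a^{k_1}P_a(O)=\pi_a^{k_1}P_a'(O)$, so $P_a=P_a'$. $\square$

## C Proof of Theorem 3

**Lemma 5.** *At every parameter with positive priors and distinct nodes, the derivative of $\Phi$ is injective on $\{(\dot\pi,\dot t):\sum_j\dot\pi_j=0\}$.*

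*Proof.* Use the notation of Appendix A.1 with $w=\pi$, and take a vector in the kernel. Put

$$D_j\Psi=\dot t_j\,\partial_t\Psi(q_j)+\dot w_j\,\partial_w\Psi(q_j),\qquad \dot\mu=\sum_jD_j.$$

Then $\dot\mu=\gamma_k\mu$ on $\mathcal V_k$ for $0\le k\le K+1$, where $\gamma_k=\dot Z_k/Z_k$.

For $2e\le k\le K+1$,

$$0=\dot\mu[w^{k-2}\psi^2]=(\gamma_k-2\gamma_{k-1}+\gamma_{k-2})\,\mu[w^{k-2}A^2].$$

Thus $\gamma_k$ is affine in $k$ on $[m,K+1]$. Adding $\lambda w$ to $\dot w$ adds $\lambda k$ to $\gamma_k$, so we may make $\gamma_k$ a constant $\gamma$ there. It suffices to show that the modified vector is zero, since the original $\dot\pi$ is then a multiple of $\pi$ with sum zero. The functional $\sigma=\dot\mu-\gamma\mu$ annihilates $\sum_{k=m}^{K+1}\mathcal V_k$.

We first check that evaluation maps $\mathcal W_{K-e}$ onto $\mathbb R^K$. If $wB_2-A_2$ is in its kernel, then $AB_2-A_2B$ has degree at most $K-1$ and $K$ zeros, so it vanishes. By coprimality, $wB_2-A_2=H(t)\phi$, and $H$ vanishes at the nodes indexed by $J$. The kernel thus consists of multiples of $\psi$ and has dimension at most $K-2e+1$. The rank is at least $2(K-e)+1-(K-2e+1)=K$.

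For $\psi_2\in\mathcal W_{K-e}$, the product $w^{K-1}\psi\psi_2$ lies in $\mathcal V_{K-1}+\mathcal V_K+\mathcal V_{K+1}$. Therefore

$$0=\sigma[w^{K-1}\psi\psi_2]=\sum_jw_j^{K-1}(D_j\psi)\,\psi_2(q_j).$$

Surjectivity gives $D_j\psi=0$ for all $j$. This means $D_j\phi=0$ for $j\notin J$, and $\dot t_j=0$ for $j\in J$.

For $j\in J$ and $k\in\{K,K+1\}$, the equation $\sigma[w^{k-1}\phi\,G/(t-t_j)]=0$ now reads

$$\big((k-1)\dot w_j/w_j-\gamma\big)\phi(q_j)+\dot w_jB_0(t_j)=0.$$

Subtracting the two equations gives $\dot w_j=0$, and then $\gamma=0$. So the indices in $J$ contribute nothing to $\sigma$.

The remaining velocities are tangent to the curve. Writing $\tilde\Psi(t)$ for the restriction of $\Psi$ to it, we have

$$\sigma[\Psi]=\sum_{j\notin J}\big(\dot t_j\tilde\Psi'(t_j)-\gamma\tilde\Psi(t_j)\big).$$

If $d\ge2$, Lemma 2(iii) and Hermite interpolation give $\dot t_j=0$. If $d=1$, use Lemma 2(ii). The function $1$ gives $\gamma=0$, and the powers of $z$ give a nonsingular Vandermonde system for $\dot t_jz'(t_j)$, so again $\dot t_j=0$. Finally, $D_j\phi=0$ and $B_0(t_j)\ne0$ give $\dot w_j=0$. $\square$

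Below, $C$ denotes constants depending only on $K$ and $\tau$. We claim that

$$\|\theta-\theta'\|\le C\,\|\Phi(\theta)-\Phi(\theta')\|\qquad(\theta,\theta'\in\Theta_\tau). \tag{8}$$

Otherwise, there are distinct pairs for which $\|\Phi(\theta)-\Phi(\theta')\|/\|\theta-\theta'\|\to0$. Pass to a subsequence along which both points and their normalized difference converge. The two limits agree, because $\Phi$ is injective on $\Theta_\tau$ by Lemma 3 and Eq. (4). The limiting direction is then a unit vector in the kernel of the derivative, contrary to Lemma 5.

By construction, $\|\Phi(\hat\theta)-\Phi(\theta)\|\le2\|\hat\Phi-\Phi(\theta)\|$. Hoeffding's inequality and (8) give, with probability at least $1-\delta/2$,

$$\|\hat\theta-\theta\|\le C\sqrt{\log(2/\delta)/n}.$$

Let $\hat R_\theta$ be the empirical version of Eq. (3). The weights $W_j^\theta$ are bounded and Lipschitz on $\Theta_\tau$, uniformly in the tuple. Hence

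$$\sup_f|\hat R_{\hat\theta}(f)-\hat R_\theta(f)|\le C\|\hat\theta-\theta\|.$$

At the true $\theta$, the estimator $\hat R_\theta$ is unbiased by Lemma 1. Symmetrization and the contraction inequality, applied to multiplication by the bounded weights, bound each one-sided expected uniform deviation by $CC_{\mathcal F}/\sqrt n$. McDiarmid's inequality then gives, with probability at least $1-\delta/2$,

$$\sup_f|\hat R_\theta(f)-R(f)|\le C\,\frac{C_{\mathcal F}+\sqrt{\log(2/\delta)}}{\sqrt n}.$$

The excess risk of $\hat f$ is at most $2\sup_f|\hat R_{\hat\theta}(f)-R(f)|$, which completes the proof. $\square$

## D Proof of Theorem 4

**(a)** Let $\mathcal X$ be the unit circle in $\mathbb C$, let $\omega$ be a primitive $K$th root of unity, and fix $|\zeta|=1$. Take uniform priors, and give $P_j$ the density $1+\operatorname{Re}(\bar x\zeta\omega^j)$ with respect to the uniform distribution. The density of $S_k$ is

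$$\frac1K\sum_{j=1}^K\prod_{i=1}^k\big(1+\operatorname{Re}(\bar x_i\zeta\omega^j)\big).$$

The product is a Laurent polynomial in $\zeta\omega^j$ with exponents between $-k$ and $k$. For $k<K$, averaging over $j$ leaves only its constant term, so $S_k$ does not depend on $\zeta$. The Bayes regions are equal arcs centered at the points $\zeta\omega^j$, and they rotate with $\zeta$. For $K\ge3$, the densities span three dimensions.

**(b)** For $u>1$, take priors proportional to $(u,1,u)$ and Bernoulli distributions with means $\frac12-a,\ \frac12,\ \frac12+a$, where $a^2=(1+2u^2)/(32u^2)$.

The law $S_k$ is determined by the first $k$ moments of $t_j-\frac12$ under the weights $\pi_j^k/Z_k$. The odd moments vanish. The second moment equals $1/16$ for $k=2$, and for $k=3$ it equals

$$\frac1{16}\Big(1+\frac{u-1}{1+2u^3}\Big).$$

The inner fraction is $1/17$ at both $u=2$ and $u=\sqrt{22}/2-1$. These two different models therefore share $S_1,S_2,S_3$.

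**(c)** Bernoulli models with ordered means form a parameter set of dimension $2K-1$. The law $S_k$ is determined by $k$ rational functions of the parameters. The identified parameters thus form a semialgebraic set that injects into $\mathbb R^{L(L+1)/2}$. If $L\le2\sqrt K-1$, then

$$L(L+1)/2\le2K-\sqrt K<2K-1,$$

so this set is null. $\square$

*Remark on grouped samples.* Smaller groups are marginals of larger ones, so on $\{0,1\}$ all sizes up to $L$ supply only $L$ numbers. The argument in (c) then shows that almost every model needs $L\ge2K-1$. For the middle row of Table 1, take the two collinear $(K-1)$-component mixtures of Vandermeulen and Scott (2019) that agree on groups of size $2K-4$. Adding a common component off their line gives two non-collinear $K$-component mixtures that still agree at that size.
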